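# The Multilayer Capacitated Survivable IP Network Design Problem on rings: integrality gap and limits of Branch-and-Cut

Claude

*Autonomous unpublished manuscript*

**Abstract:** In an IP-over-optical network, one fibre cut may remove many IP links. Borne, Gourdin, Klopfenstein and Mahjoub dimension such networks using a flow formulation strengthened by cut inequalities and their Chvátal-Gomory roundings. We determine the worst-case strength of this approach when the optical network is a ring with $n$ routers, the lightpaths are fixed and the costs are arbitrary and nonnegative. If a link may carry several facilities, the integrality gap is $n/2^{\Theta(\sqrt{\log n})}$. This holds with the design cut inequalities alone, and also with all the inequalities of these authors and any fixed number of Chvátal-Gomory rounds on the design variables. The upper bound comes from a randomized polynomial-time algorithm for arbitrary demands. The lower bound uses one commodity, 0-1 costs and shortest lightpaths, and it also holds with one facility per link. On the same instances, Branch-and-Cut with these cuts and with branching on design variables needs $2^{n^{1-o(1)}}$ nodes.

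**Keywords:** IP-over-optical network, ring, survivability, integrality gap, Chvátal-Gomory cuts, Branch-and-Cut.

## 1 Introduction

The links of an IP backbone are carried by lightpaths in an optical network. Links that share a fibre fail together, so the IP layer needs enough capacity to reroute its traffic after each fibre cut. In [4], Borne, Gourdin, Klopfenstein and Mahjoub model this task as the Multilayer Capacitated Survivable IP Network Design (MCSIPND) problem. Building on [5] and [18], they derive cut, cut-cycle, star-partition and other inequalities, mostly by Chvátal-Gomory rounding, and use them in Branch-and-Cut algorithms.

We ask how good a bound this approach can guarantee on the simplest survivable optical network, a ring. A ring with $n$ routers has only $n$ failures, and two consecutive failures differ only in the links of one router. Treating each failure separately, with the buy-at-bulk algorithm of [3] and the trees of [12], gives an $O(n\log n)$-approximation when several facilities per link are allowed. Since consecutive failures are so similar, one might expect to do much better.

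We show that the possible saving, measured against the linear relaxation, is a factor $2^{\Theta(\sqrt{\log n})}$. With several facilities per link, the worst-case integrality gap on rings lies between
$$\Omega\big(n\,2^{-6\sqrt{\log n}}\big)\qquad\text{and}\qquad O\big(n\,2^{-\sqrt{2\log n}}\log^{10}n\big).$$
The lower bound survives all the inequalities of [4], and $r$ complete rounds of Chvátal-Gomory cuts reduce it by a factor of at most $r+1$. The upper bound needs only the flow constraints and the design cut inequalities.

Without capacities, and with arbitrary failure sets, the problem is the bulk-robust network design problem of Adjiashvili, Stiller and Zenklusen [1]. They give a logarithmic approximation when all nodes must stay connected. In [8], Chekuri and Jain treat arbitrary pairs, with ratios and gaps polynomial in $\log n$ and in the size of the largest failure set. On a ring this size can be of order $n^2$. Linear gaps are known for two related single-pair problems, but the example of [8] has exponentially many failure sets, and that of [6] has a capacity ratio growing with $n$. Dinitz and Wilfong [10] study hardness and gaps when every pair has its own admissible subgraph.

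The closest work concerns graphs that change over time. In [16], Khodaverdian et al. show that, for a fixed number $k$ of demands and arbitrary changes, it is NP-hard to beat the trivial ratio $k$. They obtain the ratio $O(\log k)$ when edges are never deleted. In [15], Gupta, Talwar and Wieder obtain logarithmic bounds for spanning trees when every edge lives during an interval. Both papers combine paid edges with free short-lived ones, and [16] uses nested series-parallel gadgets. We borrow these devices. Our construction rewires the levels of the gadget at different speeds, so that a failure needs only $n^{o(1)}$ new routers on average. To our knowledge, neither a near-linear gap nor a sublinear approximation ratio was known on rings.

Section 2 defines the relaxations and states the results. Section 3 constructs the instances, and Section 4 analyses valid inequalities and Branch-and-Cut on them. Section 5 presents the rounding algorithm, and Section 6 concludes. A known sampling lemma is proved in the Appendix in the form that we need.

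## 2 The MCSIPND problem on a ring

### 2.1 Definitions and notation

Logarithms are in base 2, and $[N]=\{1,\dots,N\}$. The routers $V=[n]$, $n\ge3$, lie in this order on an optical ring. *Fibre* $i$ joins routers $i$ and $i+1$ modulo $n$. The possible IP links form a simple graph $G=(V,E)$. Every link has a fixed lightpath, which is one of the two arcs between its ends. We denote by $G_i=(V,E_i)$ the graph of the links whose lightpaths avoid fibre $i$.

Each commodity $k\in K$ has an origin, a different destination and an amount $\omega_k>0$. For $W\subseteq V$, let $\gamma(W)$ be the set of commodities with exactly one end in $W$, and let $\delta_i(W)$ be the set of links of $E_i$ with exactly one end in $W$. We write $x(F)=\sum_{e\in F}x_e$. A set of edges *connects* two node sets if it contains a path from one to the other.

### 2.2 Formulations

Facilities of capacity 2.5 and 10 can be installed on a link $e$, at costs $c^1_e\ge0$ and $c^2_e\ge0$. The *design variables* $x^1_e,x^2_e$ count these facilities. All data are rational. Let $R_m$ be the polyhedron of the vectors $(x^1,x^2)\ge0$ that satisfy the following two conditions.

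- For every $i$, the commodities can be routed simultaneously and fractionally in $G_i$, with capacity $2.5x^1_e+10x^2_e$ in each direction of each link $e$.
- The *design cut inequalities* hold:
$$x^1(\delta_i(W))+x^2(\delta_i(W))\ge1\qquad\text{for all } i \text{ and all } W \text{ with }\gamma(W)\ne\emptyset. \tag{1}$$

Let $R_s$ be obtained from $R_m$ by adding $x^1_e+x^2_e\le1$ for all $e$. The *multiple* and *simple* variants of the problem ask for a cheapest integer point of $R_m$ and $R_s$, respectively. We denote its cost by opt.

A Chvátal-Gomory round adds to a polyhedron every inequality $ax\ge\lceil a_0\rceil$ such that $a$ is integral and $ax\ge a_0$ is valid. Let $R_m^{(r)}$ and $R_s^{(r)}$ be the results of $r$ rounds. The *rank-$r$ relaxation* of a variant consists of this polyhedron, the flow variables with their constraints, and all the valid inequalities given in [4] for that variant.

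A *rank-$r$ tree* is a binary tree in which each inner node branches on $x^l_e\le k$ or $x^l_e\ge k+1$, for a design variable $x^l_e$ and an integer $k$. The *bound* of a leaf is the minimum cost over the rank-$r$ relaxation subject to the branching constraints of the leaf. It is $+\infty$ if this program is infeasible. The tree *certifies the ratio* $\rho$ if every leaf has bound at least $\mathrm{opt}/\rho$. This models a Branch-and-Cut algorithm that receives all these global cuts for free. An exact algorithm corresponds to $\rho=1$.

### 2.3 Main results

**Theorem 2.1** *For every sufficiently large $n$, there are a number $\lambda=\Omega(n\,2^{-6\sqrt{\log n}})$ and a feasible ring instance with $n$ routers, at most $n$ links, shortest-arc lightpaths, one commodity, 0-1 costs and $\mathrm{opt}>0$, such that the following holds for both variants and all $r\ge1$.*

1. *The rank-$r$ relaxation has value at most $(r+1)\,\mathrm{opt}/\lambda$.*
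2. *If $\rho\ge1$ and $\rho(r+1)\le\lambda$, every rank-$r$ tree that certifies the ratio $\rho$ has at least $2^{\lambda/\rho}$ leaves.*

**Theorem 2.2** *Given a ring instance and a point of $R_m$ of cost $C$, a randomized algorithm finds, in expected polynomial time, a solution of the multiple variant of expected cost $O(n\,2^{-\sqrt{2\log n}}\log^{10}n)\,C$.*

Inequalities (1) are separated by minimum cut computations, so one can optimize over $R_m$ in polynomial time. Theorem 2.2 therefore gives an approximation algorithm. The two theorems together yield the following.

**Corollary 2.3** *Fix $r\ge1$. For the multiple variant on rings with $n$ routers, every relaxation between $R_m$ and the rank-$r$ relaxation has worst-case integrality gap $n/2^{\Theta(\sqrt{\log n})}$.*

## 3 A family of ring instances

We first build a network whose connections change from one period to the next. We then represent the periods by fibre failures.

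### 3.1 A network with changing wires

The following lemma is a standard counting argument for random regular graphs.

**Lemma 3.1** *Let $q\ge2$ and let $N$ be even. There are perfect matchings $M_1,\dots,M_q$ of $[N]$ such that, for every $S\subseteq[N]$ with $|S|\le N/(16q^2)$, some $M_\sigma$ has at most $2|S|/q$ pairs inside $S$.*

**Proof.** Choose the matchings independently and uniformly. Fix $S$ of size $m$, with $1\le m\le N/(16q^2)$. There are at most $qm^2/2$ events of the form "the pair $\{a,b\}\subseteq S$ belongs to $M_\sigma$". A random matching contains $k$ given disjoint pairs of $S$ with probability
$$\frac1{(N-1)(N-3)\cdots(N-2k+1)}\le\Big(\frac2N\Big)^k.$$
Hence any $2m$ of these events occur together with probability at most $(2/N)^{2m}$. The probability that at least $2m$ of them occur for some $S$ of size $m$ is at most
$$\Big(\frac{\mathrm eN}{m}\Big)^m\Big(\frac{\mathrm eqm}{4}\Big)^{2m}\Big(\frac2N\Big)^{2m}=\Big(\frac{\mathrm e^3q^2m}{4N}\Big)^m<3^{-m}.$$
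These bounds sum to less than 1. So, for some choice of the matchings, every such $S$ contains at most $2|S|$ pairs in total. Averaging over the $q$ matchings gives the result. □

Fix integers $q\ge2$ and $h\ge1$, and set $N_j=(2q)^j$. For $0\le j\le h$ and $a\in[N_j]$, create two nodes $u^j_a,v^j_a$, called *ports*. We write $u^0,v^0$ for the ports of level 0. The $N_h$ edges $u^h_av^h_a$ are the *paid links*. They are always present.

For $1\le j\le h$, take matchings $M^j_1,\dots,M^j_q$ of $[N_j]$ from Lemma 3.1. Split each of them into $N_{j-1}$ groups of $q$ pairs, indexed by $[N_{j-1}]$.

A *period* is a word $(\sigma_h,\dots,\sigma_1)\in[q]^h$. We number the periods from 1 to $T=q^h$ in lexicographic order. For every $j\in[h]$, every prefix $(\sigma_h,\dots,\sigma_j)$, and every pair $a<b$ in a group $g$ of $M^j_{\sigma_j}$, create three *wires*
$$u^{j-1}_gu^j_a,\qquad v^j_au^j_b,\qquad v^j_bv^{j-1}_g .$$
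These wires are present exactly in the periods with that prefix, which form an interval. Wires created for different prefixes are distinct. There are fewer than $3N_h$ ports, and the number of wires is
$$\sum_{j=1}^h q^{h-j+1}\cdot\tfrac32(2q)^j<3qN_h. \tag{2}$$

In a fixed period the network is series-parallel. Indeed, let $\Gamma^h_a$ be the paid link $u^h_av^h_a$. The network $\Gamma^{j-1}_g$ joins $u^{j-1}_g$ to $v^{j-1}_g$ by $q$ parallel branches, one for each pair $\{a,b\}$ in group $g$ of $M^j_{\sigma_j}$. This branch contains $\Gamma^j_a$ and $\Gamma^j_b$ in series. The networks of one level are disjoint, and each meets the rest only at its two ports.

Set
$$b^*=q^{h-2}/2^{h+2}.$$

**Lemma 3.2**

1. *In every period, a cut that separates $u^0$ from $v^0$ and contains no present wire has at least $q^h$ paid links.*
2. *For every set $H$ of at most $b^*$ paid links, there is a period in which $H$ and the present wires do not connect $u^0$ to $v^0$.*

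**Proof.** 1. Suppose the cut separates the ports of $\Gamma^{j-1}_g$. As it contains no wire, it separates the ports of a level-$j$ network in each of the $q$ branches. By induction, it separates the ports of at least $q^j$ networks of level $j$. Take $j=h$.

2\. Let $S_h$ be the set of indices of the links of $H$. We choose $\sigma_h,\dots,\sigma_1$ in this order, and define sets $S_j\subseteq[N_j]$ with
$$|S_j|\le b^*(2/q)^{h-j}=q^{j-2}2^{-j-2}. \tag{3}$$
For $j\ge1$, the right-hand side is at most $N_j/(16q^2)$. By Lemma 3.1, we can choose $\sigma_j$ so that $M^j_{\sigma_j}$ has at most $2|S_j|/q$ pairs inside $S_j$. Let $S_{j-1}$ be the set of groups containing such a pair. Then (3) holds for $j-1$.

In the resulting period, the series-parallel structure shows that $H$ and the wires connect the ports of $\Gamma^j_a$ inside $\Gamma^j_a$ exactly when $a\in S_j$. By (3), $S_0$ is empty. □

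### 3.2 Embedding in a ring

Let $n\ge36qN_h$. Choose three zones of $\lfloor n/6\rfloor$ consecutive routers, called *left*, *middle* and *right* in this order around the ring. Make the three gaps between them as equal as possible. Each gap then has at least $\lfloor n/6\rfloor$ routers. Consequently, the shortest arc between two routers of one zone stays in that zone, and the shortest arc between two different zones avoids the third. Every link will use its shortest arc.

Place the ports, and hence the paid links, in the left zone. Replace each wire $uv$ by a path
$$u,\ \alpha,\ w_1,\ w_2,\ \beta,\ w_3,\ v \tag{4}$$
with five new routers. Put $w_1$ in the left zone, $w_2,w_3$ in the right zone, and $\alpha,\beta$ in the middle zone. Inside the middle zone, the two links at $\alpha$ use the fibres to the left of $\alpha$, and the two links at $\beta$ use those to the right of $\beta$. The other two links avoid this zone. Hence path (4) survives the failure of a fibre of the middle zone if and only if $\alpha$ is on its left and $\beta$ is on its right.

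Let $O_p$ be the set of routers $\alpha$ of the wires whose first period is $p$. Let $C_p$ be the set of routers $\beta$ of the wires whose last period is $p$. Take two further routers $o,d$, and place all these routers consecutively in the middle zone, in the order
$$O_1,\ o\ \mid\ O_2,\ C_1\ \mid\ O_3,\ C_2\ \mid\ \cdots\ \mid\ O_T,\ C_{T-1}\ \mid\ d,\ C_T .$$
The $T$ bars denote fibres, which we call *marked*. Finally, add the links $od$, $ou^0$, $dw$ and $wv^0$, where $w$ is a new router of the right zone.

By (2), each zone needs at most $6qN_h$ routers, and there are at most $n$ links. Unused routers have no links. Either facility costs 1 on a paid link. On all other links, called *free*, both cost 0. The only commodity goes from $o$ to $d$ and has amount 2.5.

**Lemma 3.3**

1. *For every fibre $i$, each cut of $G_i$ separating $o$ from $d$ contains a free link or at least $q^h$ paid links.*
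2. *Both variants are feasible and have $\mathrm{opt}>b^*$.*

**Proof.** 1. If fibre $i$ is not on the lightpath of $od$, this free link survives and belongs to the cut. Otherwise the paid links and the links $ou^0,dw,wv^0$ survive. If $i$ is the $p$-th marked fibre, the paths (4) that survive are exactly those of the wires of period $p$. If $i$ lies between the marked fibres $p$ and $p+1$, then all of $C_p$ is on its right or all of $O_{p+1}$ is on its left. So all wires of period $p$, or all wires of period $p+1$, survive. In each case Lemma 3.2(1) applies.

2\. By part 1, one small facility on every link gives a solution. Suppose a solution costs at most $b^*$. It equips a set $H$ of at most $b^*$ paid links. Let $p$ be the period given by Lemma 3.2(2), and let the $p$-th marked fibre fail. The link $od$ fails. The path of each absent wire is broken, and its inner routers have no other links. Hence $o$ is disconnected from $d$, a contradiction. □

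## 4 Valid inequalities and Branch-and-Cut

### 4.1 Chvátal-Gomory inequalities

Let $\theta_r=2(r+1)/q^h$. The next lemma exhibits points that survive $r$ rounds, in the manner of the rank lower bounds of [9].

**Lemma 4.1** *Let $r\ge0$ with $\theta_r\le1$, and let $D$ be a set of at most $q^h/2$ paid links. Suppose $z\in[0,1]^E$ equals 1 on the free links, equals 0 on $D$, and is at least $\theta_r$ on the other paid links. Then $(z,0)\in R_s^{(r)}\subseteq R_m^{(r)}$.*

**Proof.** We use induction on $r$. For $r=0$, Lemma 3.3(1) gives (1), and the max-flow min-cut theorem gives the flows.

Let $r\ge1$, and let $ax^1+a'x^2\ge a_0$ be valid for $R_s^{(r-1)}$, with $a,a'$ integral. Let $J$ be the set of paid links $e\notin D$ with $a_e>0$. Let $z(\theta)$ equal 0 on $D$, $\theta$ on $J$, and 1 elsewhere. Then $az\ge az(\theta_r)$.

If $|J|<q^h/2$, then $|J\cup D|<q^h$. By Lemma 3.3(1), $(z(0),0)$ is an integer point of $R_s$. Hence $az(\theta_r)\ge az(0)\ge\lceil a_0\rceil$.

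If $|J|\ge q^h/2$, the induction hypothesis gives
$$az(\theta_r)\ge az(\theta_{r-1})+2|J|/q^h\ge a_0+1.$$
In both cases $az\ge\lceil a_0\rceil$. □

**Lemma 4.2** *For $r\ge1$, the points of Lemma 4.1, with suitable flows, belong to the rank-$r$ relaxation.*

**Proof.** We go through the inequalities of [4], using the numbering of that paper. The demand across a cut is 0 or 2.5. So the cut inequalities (32)–(38) follow from the design cut inequalities and nonnegativity. The saturation inequalities (39) have nonpositive right-hand sides, since $o$ and $d$ are connected in every $G_i$.

The cut-cycle and star-partition inequalities (40)–(43) are derived in [4] by rounding once a nonnegative combination of cut and nonnegativity inequalities. (For (42), that derivation requires each of $V_1,\dots,V_p$ to separate a commodity.) They are therefore valid after one round.

Finally, choose acyclic flows. These satisfy the bound inequalities (8). As $x^2=0$, the only nontrivial arc residual capacity inequality (9) for a given link and failure is the sum of the two capacity constraints. □

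### 4.2 Proof of Theorem 2.1

Take $h=\lceil\sqrt{\log n}\,\rceil$ and $q=\lfloor\frac12(n/18)^{1/(h+1)}\rfloor$. Then $n\ge18(2q)^{h+1}=36qN_h$, so the construction applies. For large $n$ we have $h+1\le q\le2^{\sqrt{\log n}}$, and hence
$$n<18(2q+2)^{h+1}\le18\,\mathrm e\,(2q)^{h+1}.$$
Define
$$\lambda=\frac{b^*}{2^{h+2}}=\frac{q^{h-2}}{16\cdot4^h}=\Omega\Big(\frac{n}{q^3\,8^h}\Big)=\Omega\big(n\,2^{-6\sqrt{\log n}}\big).$$

1\. We may assume $r+1\le\lambda$, as otherwise there is nothing to prove. Then $\theta_r\le1$. Put $z_e=\theta_r$ on the paid links and $z_e=1$ on the free ones. By Lemma 4.2 this gives a point of the relaxation. Its cost is
$$N_h\theta_r=(r+1)2^{h+1}=\frac{(r+1)\,b^*}{2\lambda}, \tag{5}$$
and $b^*<\mathrm{opt}$.

2\. Draw an integer vector at random as follows. Set $x^2=0$, set $x^1=1$ on the free links, and use independent fair bits for $x^1$ on the paid links. This vector, feasible or not, satisfies the branching constraints of exactly one leaf.

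Consider a leaf that is reached with positive probability. Let $m$ be the number of paid links $e$ for which its constraints allow only one of the values 0 and 1 for $x^1_e$. The leaf is reached with probability $2^{-m}$.

Suppose that $m\le b^*/(2\rho)$, so that $m\le q^h/2$. Give these $m$ links their allowed values, give the other paid links the value $\theta_r$, and keep the remaining variables as above. This point satisfies the branching constraints, and it lies in the relaxation by Lemma 4.2. By (5) and $\rho(r+1)\le\lambda$, its cost is at most
$$m+\frac{b^*}{2\rho}\le\frac{b^*}{\rho}<\frac{\mathrm{opt}}{\rho}.$$
This is impossible in a tree that certifies the ratio $\rho$. Hence $m>b^*/(2\rho)\ge\lambda/\rho$. Every leaf is thus reached with probability at most $2^{-\lambda/\rho}$, and the result follows. □

## 5 Rounding algorithm

In Section 3, the number of paid links on a path doubles with each time scale. We now show that a similar doubling occurs in every ring instance, and we use it to round fractional solutions. Throughout this section $c$ is a nonnegative cost vector, and $cy=\sum_ec_ey_e$.

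### 5.1 Rounding in a fixed graph

The following kind of rounding is known from work on set connectivity; see Chalermsook, Grandoni and Laekhanukit [7]. It is important that the distribution does not depend on the sets to be connected.

**Lemma 5.1** *Let $S$ be a graph on at most $N$ nodes, $N\ge2$, with capacities $y\ge0$. One can sample in polynomial time an edge set of expected cost $O(\log^5N)\,cy$ with the following property. For any disjoint node sets $A,B$ between which $y$ supports a flow of value 1, the sample connects $A$ to $B$ with probability at least $1/2$.*

**Proof.** See Appendix. □

### 5.2 Rounding on a ring

Let $I\subseteq[n]$ be an interval. We view it both as a set of fibres and as a set of routers. A link with no end in $I$ survives either all the failures in $I$ or none of them. This is the only property of the ring that we use.

Define a graph $S_I$ as follows. Take the links of $\bigcup_{i\in I}E_i$, and replace each end that lies in $I$ by a private copy of that router. Every copy has degree one, and $S_I$ has at most $n^2$ nodes. For $i\in I$, call a node of $S_I$ *$i$-active* if it is a router outside $I$, or a copy whose link belongs to $E_i$.

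**Lemma 5.2** *Let $i\in I$. A path of $G_i$ with no inner node in $I$ gives a path of $S_I$ with $i$-active ends. Conversely, a path of $S_I$ with $i$-active ends uses only links of $E_i$.*

**Proof.** The first statement follows from the definition. For the second, consider a link of the path. If it has no end in $I$, it survives all the failures in $I$. Otherwise it is incident to a copy. This copy has degree one, so it is an end of the path and is $i$-active. □

We use nested intervals of failures, as is done for updates in offline dynamic graph algorithms [11]. Let $L$ be the largest integer with $2^{L(L+1)/2}\le n$. Then $L>\sqrt{2\log n}-3/2$. Set $\tau_0=\lceil n/2^{L(L+1)/2}\rceil$ and, for $0\le j\le L$,
$$\tau_{j+1}=2^{L-j}\tau_j,\qquad \phi_j=\frac{2^j}{2L+2},\qquad m_j=\tau_j+L+3.$$
Note that $n\le\tau_L=\tau_{L+1}\le2n$. The *$j$-blocks* are the consecutive intervals of length $\tau_j$ that partition $[n]$, the last one being possibly shorter. Every $j$-block lies in a $(j+1)$-block.

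**Algorithm 1** (input: $y\in\mathbb R_+^E$)

1. Set $H_{L+1}=\emptyset$.
2. For $j=L,L-1,\dots,0$, perform *stage* $j$. For every $(j+1)$-block $I$, draw $m_j$ independent samples from Lemma 5.1, in the graph $S_I$ with capacities $y/\phi_j$. Let $H_j$ consist of $H_{j+1}$ and all sampled links.
3. Return $H_0$.

**Theorem 5.3** *The output of Algorithm 1 has expected cost $O(n\,2^{-\sqrt{2\log n}}\log^7n)\,cy$. Let $i$ be a fibre, and let $A,B\subseteq V$ be disjoint sets between which $y$ supports a flow of value 1 in $G_i$. Then $H_0\cap E_i$ connects $A$ to $B$ with probability at least $1/2$.*

**Proof.** There are at most $3n/\tau_{j+1}$ blocks in stage $j$, and $m_j\le(L+4)\tau_j$. The expected cost of this stage is therefore at most
$$\frac{3n}{\tau_{j+1}}\cdot\frac{(L+4)\tau_j}{\phi_j}\cdot O(\log^5n)\,cy=O(n\,2^{-L}L^2\log^5n)\,cy.$$
Summing over the $L+1$ stages gives the cost bound.

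Now fix $i$, $A$ and $B$. Decompose the flow into simple paths of $G_i$ from $A$ to $B$, with positive weights that sum to 1. Let $I_j$ be the $j$-block containing $i$. Cut each path at its routers in $I_j$, and call the pieces *$j$-segments*. Each segment inherits the weight of its path. A $j$-segment has its ends in $I_j\cup A\cup B$, and it is a concatenation of $(j+1)$-segments.

Let $\sim_j$ be the finest equivalence relation on $V$ in which $A$ lies in one class, $B$ lies in one class, and the ends of each link of $H_j\cap E_i$ are equivalent. The relation $\sim_{j+1}$ refines $\sim_j$. Call a $j$-segment *open* if its ends are not equivalent under $\sim_j$, and let $w_j$ be the total weight of the open $j$-segments.

An open $j$-segment contains at least one open $(j+1)$-segment. Call a $j$-segment *critical* if it contains exactly one, and call that one its *core*. The critical segments and their cores are determined before stage $j$.

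*Claim. Conditionally on the earlier stages, with probability at least $1-2^{-L-1}$, the critical $j$-segments that are open after stage $j$ have total weight less than $2\phi_j$.*

Let $\mathcal C$ be the set of classes of $\sim_{j+1}$ that meet $I_j\cup A\cup B$. Then $|\mathcal C|\le\tau_j+2$. Call $\mathcal X\subseteq\mathcal C$ *heavy* if the critical segments with exactly one end in a class of $\mathcal X$ have total weight at least $\phi_j$.

Fix a heavy $\mathcal X$. Let $A'$ be the set of $i$-active nodes of $S_{I_{j+1}}$ whose routers lie in a class of $\mathcal X$. Define $B'$ in the same way from $\mathcal C\setminus\mathcal X$. The ends of a core are equivalent under $\sim_{j+1}$ to the respective ends of its critical segment. Moreover, different cores on one path have no common link. By Lemma 5.2, the cores thus give a flow of value at least $\phi_j$ between $A'$ and $B'$ in $S_{I_{j+1}}$, within the capacities $y$.

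Each of the $m_j$ samples for $I_{j+1}$ therefore connects $A'$ to $B'$ with probability at least $1/2$. By Lemma 5.2 again, a connecting path lies in $E_i$. So it merges, under $\sim_j$, a class of $\mathcal X$ with a class of $\mathcal C\setminus\mathcal X$. Such a merge occurs for every heavy $\mathcal X$, except with probability at most
$$2^{\tau_j+2}\,2^{-m_j}=2^{-L-1}.$$

Assume that all these merges occur, and suppose that the open critical segments weigh at least $2\phi_j$. A random two-colouring of the classes of $\sim_j$ separates the ends of each of them with probability $1/2$. So some colouring separates a weight of at least $\phi_j$. The members of $\mathcal C$ of one colour then form a heavy set with no such merge. This contradiction proves the claim.

Since $(L+1)2^{-L-1}\le1/2$, the conclusion of the claim holds in all stages with probability at least $1/2$. Assume that it does. An open $j$-segment that is not critical contains at least two open $(j+1)$-segments. Hence
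$$w_j<2\phi_j+\tfrac12w_{j+1}\qquad\text{for }0\le j<L.$$
As $I_L=I_{L+1}=V$, every open $L$-segment is critical, and so $w_L<2\phi_L$. It follows that
$$w_0<\sum_{j=0}^L2^{1-j}\phi_j=1.$$
Some path therefore has no open 0-segment. Its ends are equivalent under $\sim_0$, which means that $H_0\cap E_i$ connects $A$ to $B$. □

### 5.3 Capacities: proof of Theorem 2.2

It remains to pass from connectivity to capacity. There are too many cuts for a direct union bound, so we first buy forests and use them to describe the cuts that matter.

Let $(x^1,x^2)\in R_m$ have cost $C$. Set $x=x^1+x^2$ and $c_e=\min\{c^1_e,c^2_e\}$, so that $cx\le C$. Let
$$\omega(W)=\frac1{20}\sum_{k\in\gamma(W)}\omega_k.$$
A link $e$ has capacity at most $10x_e$ in each direction. Hence
$$x(\delta_i(W))\ge\omega(W)\qquad\text{for all } i \text{ and } W. \tag{6}$$

Let $H$ be the union of $\lceil5\log n\rceil$ runs of Algorithm 1 on $x$. For each power of two $\mu$ with $1\le\mu\le n^2$, make $M_\mu=\lceil100\mu\ln n\rceil$ further runs on $x/\mu$, and let $X^\mu_e$ be the number of these runs that select $e$. All runs are independent. With $\chi^H$ the incidence vector of $H$, define
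$$X=\chi^H+\sum_\mu X^\mu+\lfloor2x\rfloor .$$
By Theorem 5.3, the expectation of $cX$ is $O(n\,2^{-\sqrt{2\log n}}\log^9n)\,C$.

**Lemma 5.4** *With probability at least $1/2$, we have $X(\delta_i(W))\ge\omega(W)/2$ for all $i$ and $W$.*

**Proof.** By (1) and Theorem 5.3, with probability at least $1-n^{-2}$, the set $H\cap E_i$ connects the ends of every commodity for every $i$. Fix such an $H$, and let $T_i$ be a maximal forest in $H\cap E_i$.

If $0<\omega(W)<1$, then $H$ has a link in $\delta_i(W)$, which suffices. If $\omega(W)\ge n^2$, then (6) gives
$$\lfloor2x\rfloor(\delta_i(W))\ge2\omega(W)-|E|\ge\omega(W).$$
In the remaining nontrivial case, let $\mu\le n^2$ be the power of two with $\mu\le\omega(W)<2\mu$. If $|T_i\cap\delta_i(W)|\ge\mu$, we are done. So assume that $|T_i\cap\delta_i(W)|<\mu$.

Let $A$ and $B$ be the sets of ends of the commodities of $\gamma(W)$ that lie inside and outside $W$, respectively. The pair $(A,B)$ is determined by the links of $T_i\cap\delta_i(W)$, each oriented out of $W$. Indeed, these oriented links determine $W$ on every tree of $T_i$ that they meet. Every commodity has both ends in one tree, so the other trees contain no end of a commodity of $\gamma(W)$. For given $i$ and $\mu$, there are thus at most $(2n)^\mu\le n^{2\mu}$ such pairs.

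Every $W'$ that contains $A$ and avoids $B$ has $\gamma(W')\supseteq\gamma(W)$. By (6), $x/\mu$ supports a flow of value 1 between $A$ and $B$ in $G_i$. By Theorem 5.3 and the Chernoff bound, at least $M_\mu/4\ge\mu$ of the runs on $x/\mu$ connect $A$ to $B$ in $G_i$, except with probability at most $\mathrm e^{-M_\mu/16}\le n^{-6\mu}$. Each of these runs contains a link of $\delta_i(W)$, for every $W$ that gives the pair $(A,B)$. Thus $X^\mu(\delta_i(W))\ge\mu>\omega(W)/2$.

The total probability of failure is at most $n^{-2}+\sum_{\mu\ge1}n^{1-4\mu}<1/2$. □

We now use the theorem of Linial, London and Rabinovich [17] and Aumann and Rabani [2]. It states that, if every cut of an undirected graph on $n$ nodes has capacity at least the demand it separates, then all demands can be routed after the capacities are multiplied by $O(\log n)$.

Install $\lceil\kappa\log n\rceil X_e$ copies of the cheaper facility on each link $e$, where $\kappa$ is a sufficiently large constant. Each copy has capacity at least 2.5. When the conclusion of Lemma 5.4 holds, all commodities can then be routed in every $G_i$.

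Feasibility can be tested by linear programming, and we repeat the procedure until it succeeds. The expected number of trials is at most 2, and conditioning on success at most doubles the expected cost. This proves Theorem 2.2. □

## 6 Concluding remarks

We have shown that the cut relaxations of the multiple MCSIPND problem have worst-case gap $n/2^{\Theta(\sqrt{\log n})}$ on rings. No further family of inequalities of bounded Chvátal-Gomory rank in the design variables can change this order. For either variant and any fixed $\varepsilon\in(0,1)$, bringing the gap down to $n^{1-\varepsilon}$ requires at least $n^{\varepsilon-o(1)}$ rounds.

These results are asymptotic and do not conflict with the experiments of [4], which have at most 18 routers. Our instances also rely on free links, whereas those experiments use a complete IP graph and costs based on hop counts. A good guarantee for these relaxations must therefore use such properties of the links, costs or demands. The simplicity of the optical topology is not enough.

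Two questions remain open. The constant in the exponent is only located between $\sqrt2$ and 6. Also, our rounding algorithm installs several facilities on a link, so it gives no upper bound for the simple variant with general demands.

## References

[1] Adjiashvili D., Stiller S., Zenklusen R. (2015). "Bulk-robust combinatorial optimization". *Mathematical Programming 149*, 361-390.

[2] Aumann Y., Rabani Y. (1998). "An O(log k) approximate min-cut max-flow theorem and approximation algorithm". *SIAM Journal on Computing 27*, 291-301.

[3] Awerbuch B., Azar Y. (1997). "Buy-at-bulk network design". *Proceedings FOCS 1997*.

[4] Borne S., Gourdin E., Klopfenstein O., Mahjoub A. R. (2010). "The Multilayer Capacitated Survivable IP Network Design Problem: valid inequalities and Branch-and-Cut". *Cahier du LAMSADE 300*.

[5] Borne S., Gourdin E., Liau B., Mahjoub A. R. (2006). "Design of survivable IP-over-optical networks". *Annals of Operations Research 146*, 41-73.

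[6] Chakrabarty D., Chekuri C., Khanna S., Korula N. (2010). "Approximability of capacitated network design". arXiv:1009.5734.

[7] Chalermsook P., Grandoni F., Laekhanukit B. (2015). "On survivable set connectivity". *Proceedings SODA 2015*.

[8] Chekuri C., Jain R. (2024). "Approximation algorithms for network design in non-uniform fault models". arXiv:2403.15547.

[9] Chvátal V., Cook W., Hartmann M. (1989). "On cutting-plane proofs in combinatorial optimization". *Linear Algebra and its Applications 114/115*, 455-499.

[10] Dinitz M., Wilfong G. (2011). "iBGP and constrained connectivity". arXiv:1107.2299.

[11] Eppstein D. (1994). "Offline algorithms for dynamic minimum spanning tree problems". *Journal of Algorithms 17*, 237-250.

[12] Fakcharoenphol J., Rao S., Talwar K. (2004). "A tight bound on approximating arbitrary metrics by tree metrics". *Journal of Computer and System Sciences 69*, 485-497.

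[13] Garg N., Konjevod G., Ravi R. (2000). "A polylogarithmic approximation algorithm for the group Steiner tree problem". *Journal of Algorithms 37*, 66-84.

[14] Gupta A. (2001). "Steiner points in tree metrics don't (really) help". *Proceedings SODA 2001*.

[15] Gupta A., Talwar K., Wieder U. (2014). "Changing bases: multistage optimization for matroids and matchings". arXiv:1404.3768.

[16] Khodaverdian A., Weitz B., Wu J., Yosef N. (2016). "Steiner network problems on temporal graphs". arXiv:1609.04918.

[17] Linial N., London E., Rabinovich Y. (1995). "The geometry of graphs and some of its algorithmic applications". *Combinatorica 15*, 215-245.

[18] Magnanti T. L., Mirchandani P., Vachani R. (1995). "Modeling and solving the two-facility capacitated network loading problem". *Operations Research 43*, 142-157.

## Appendix: Proof of Lemma 5.1

We use two published results. In both, the sampling takes polynomial time.

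- *Tree embedding* [12, 14]. For a metric on at most $N$ points, one can sample a weighted tree on the same points that never shortens a distance and stretches each distance by $O(\log N)$ in expectation.
- *Tree rounding* [13]. For a rooted tree on at most $N$ nodes with capacities $y$, one can sample a subtree that contains the root and includes each edge $f$ with probability at most $y_f$. Every node set to which the root can send a flow of value 1 is met with probability $\Omega(1/\log N)$. The distribution does not depend on this set.

Buy and contract the edges of cost zero. In each component of $S$, apply the tree embedding to the shortest-path metric of $c$. Let $T$ be the resulting forest, with lengths $\ell$. An edge $f$ of $T$ splits its component into two parts. Let $y'_f$ be the total capacity of the edges of $S$ between these parts. Then
$$\mathbb E\Big[\sum_f\ell_fy'_f\Big]=\mathbb E\Big[\sum_{uv}y_{uv}\,\mathrm{dist}_T(u,v)\Big]=O(\log N)\,cy .$$

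In each tree, remove a node that leaves components of at most half the size, and continue recursively. Let $T_v$ be the tree from which $v$ is removed, rooted at $v$. Each edge belongs to at most $\log N$ of these trees. Every path of $T$ lies in $T_v$ and passes through $v$, where $v$ is the first of its nodes to be removed.

One *trial* proceeds as follows. Independently for every node $v$ and every integer $0\le a\le\lceil\log 2N\rceil$, with probability $2^{-a}$, apply the tree rounding twice, independently, to $T_v$ with capacities $2^ay'$. Replace each selected tree edge $f$ by a cheapest path of $S$ between its ends, which costs at most $\ell_f$. The expected cost of a trial is $O(\log^3N)\,cy$.

Now let $y$ support a flow of value 1 between $A$ and $B$. We may assume that the edges of cost zero do not already connect them. Decompose the flow into paths, and replace each path by the path of $T$ with the same ends. The new flow respects $y'$. Let $\psi_v$ be the weight of the tree paths whose first removed node is $v$. In $T_v$, the root can send $\psi_v$ to $A$, and it can also send $\psi_v$ to $B$.

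If $\psi_v\ge1/(2N)$, take the least $a\ge0$ with $2^a\psi_v\ge1$. Then $2^{-a}\ge\psi_v/2$. So, with probability $\Omega(\psi_v/\log^2N)$, the two roundings for $(v,a)$ are performed, the first meets $A$ and the second meets $B$. In that case $A$ and $B$ are connected through $v$.

Given $T$, these events are independent for different $v$, and the values $\psi_v\ge1/(2N)$ sum to at least $1/2$. A trial therefore succeeds with probability $\Omega(1/\log^2N)$. The union of $O(\log^2N)$ independent trials succeeds with probability at least $1/2$, and its expected cost is $O(\log^5N)\,cy$. □
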